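# A short proof of strong convergence for a viscosity splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bin Dehaish, Latif, Bakodah and Qin proved that a viscosity splitting algorithm with summable errors converges strongly to a common solution of a monotone equilibrium problem and an inclusion $0\in Ax+Bx$ in a real Hilbert space. Here $A$ is inverse-strongly monotone, $B$ is maximal monotone, a common solution is assumed to exist, and the parameters obey suitable control conditions. We give a short, self-contained proof of their theorem under weaker control conditions. One inequality, used only at the steps where the distance to the solution fails to contract, replaces both the preliminary boundedness argument and the usual lemmas on sequences.

**Keywords:** viscosity approximation; forward-backward splitting; monotone inclusion; equilibrium problem; strong convergence

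## 1 Introduction

Many problems in optimization amount to finding a zero of a sum $A+B$ of monotone operators. The forward-backward method [1, 2] treats the summands separately, by an explicit step for $A$ and a resolvent step for $B$. Its convergence is in general only weak. Moudafi's viscosity method [3] obtains convergence in norm by mixing a contraction into the iteration with a vanishing weight. Takahashi and Takahashi [4] applied this device to equilibrium problems.

Bin Dehaish *et al.* [5, Theorem 3.1] combined these methods to solve an inclusion and an equilibrium problem simultaneously. They first bound the iterates, then compare resolvents with different parameters, and apply Suzuki's lemma [6] to obtain $x_{n+1}-x_n\to0$. After three separate residual estimates and a weak compactness argument, they conclude with a recursion lemma of the kind due to Liu [7] and Xu [8].

Shorter routes to theorems of this type are known. They go back to Maingé's idea [9] of examining the indices at which the distance to the solution increases. For its use with general sequences of mappings, see Aoyama and Kohsaka [10] and Aoyama and Toyoda [11]. Related forward-backward methods with errors are studied in [12, 13]. Saejung and Yotkaew [14] and He and Yang [15] condensed the argument into lemmas on real sequences. Along these routes one still bounds the whole orbit, derives a recursion for the squared distance, and applies a sequence lemma which requires its own proof.

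The purpose of this paper is to prove the theorem of [5] without those stages. We modify Maingé's idea by singling out the steps at which the distance to the solution *fails to shrink by a prescribed factor*. At these steps a single inequality, (3.5) below, bounds the iterates, forces the residuals to zero, and turns weak convergence into strong convergence. The other steps contract, up to the error, by definition. The proof uses none of the lemmas of [5] and no earlier convergence theorem for an algorithm of this type. Some hypotheses of [5] turn out to be unnecessary, as one would expect from [10, 11, 14], but our contribution is the proof.

Section 2 fixes the notation and describes the solution set by inequalities. Section 3 contains the theorem, its proof and a comparison with the earlier arguments. Section 4 treats variational inequalities and convex minimization.

## 2 Preliminaries

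Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The metric projection onto a nonempty closed convex set $K$ is written $P_K$. It satisfies $\langle x-P_Kx,w-P_Kx\rangle\le0$ for all $x\in H$ and $w\in K$.

A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
An operator $B:H\rightrightarrows H$ with graph $G(B)$ is *maximal monotone* if, for all $w,u\in H$,
$$u\in Bw\quad\Longleftrightarrow\quad\langle v-u,z-w\rangle\ge0,\quad\forall (z,v)\in G(B).$$
Its resolvent is $J_r=(I+rB)^{-1}$, $r>0$.

For $F:C\times C\to\mathbb R$, put $EP(F)=\{x\in C:F(x,y)\ge0,\ \forall y\in C\}$. As in [5], we impose the following conditions for all $x,y,z\in C$:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

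Two classical facts show that the algorithm can be run. The resolvent $J_r$ is single-valued and defined on all of $H$ [16]. Under (A1)-(A4), for every $z\in H$ and $s>0$ there is a unique $u\in C$ with $F(u,y)+\frac1s\langle y-u,u-z\rangle\ge0$ for all $y\in C$ [17, 18]. These facts play no further role, since the proof works only with the relations satisfied by the given iterates.

Our only lemma is a form of Minty's well-known linearization argument; compare [16, 17].

**Lemma 2.1** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $B$ be maximal monotone, and let $F$ satisfy* (A1)-(A4). *Suppose that $p\in\Omega:=(A+B)^{-1}(0)\cap EP(F)$. Then a point $w\in C$ belongs to $\Omega$ if and only if*
$$\langle Ax-Ap,x-w\rangle\ge\alpha\|Ax-Ap\|^2,\quad\forall x\in C,\tag{2.1}$$
$$\langle v+Ap,z-w\rangle\ge0,\quad\forall(z,v)\in G(B),\tag{2.2}$$
$$F(y,w)\le0,\quad\forall y\in C.\tag{2.3}$$
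*In particular, $\Omega$ is closed and convex.*

*Proof* Let $w\in\Omega$. Since $-Aw\in Bw$ and $-Ap\in Bp$, we have $\alpha\|Aw-Ap\|^2\le\langle Aw-Ap,w-p\rangle\le0$. Thus $Aw=Ap$, which gives (2.1) and (2.2). Condition (A2) gives (2.3).

Conversely, (2.1) with $x=w$ gives $Aw=Ap$, and then (2.2) gives $-Aw\in Bw$. For $y\in C$ and $t\in(0,1)$, put $w_t=ty+(1-t)w$. By (A1), (A4) and (2.3),
$$0=F(w_t,w_t)\le tF(w_t,y)+(1-t)F(w_t,w)\le tF(w_t,y).$$
Hence $F(w,y)\ge0$ by (A3), and $w\in\Omega$.

Finally, each inequality in (2.1)-(2.3) defines a closed convex set of points $w\in C$. $\square$

## 3 Main results

**Theorem 3.1** *Let $F:C\times C\to\mathbb R$ satisfy* (A1)-(A4), *let $A:C\to H$ be $\alpha$-inverse-strongly monotone, and let $B:H\rightrightarrows H$ be maximal monotone, with $\Omega=(A+B)^{-1}(0)\cap EP(F)\neq\emptyset$. Let $f:C\to C$ be a contraction with constant $\kappa\in(0,1)$. Suppose that*

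(a) *$\alpha_n,\gamma_n>0$, $\beta_n\ge0$, $\alpha_n+\beta_n+\gamma_n=1$, $\sum_{n=1}^\infty\alpha_n=\infty$ and $\alpha_n/\gamma_n\to0$;*

(b) *$e_n\in H$ and $\sum_{n=1}^\infty\|e_n\|<\infty$;*

(c) *$0<r\le r_n\le r'<2\alpha$ for some constants $r$ and $r'$;*

(d) *$s_n>0$ and $\liminf_{n\to\infty}s_n>0$.*

*Let $x_1\in C$ and, for $n\geq1$, let $z_n\in H$ and $y_n,x_{n+1}\in C$ satisfy*
$$\begin{cases}z_n=J_{r_n}(x_n-r_nAx_n+e_n),\\[2pt] F(y_n,y)+\frac1{s_n}\langle y-y_n,y_n-z_n\rangle\ge0,\quad\forall y\in C,\\[2pt] x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n.\end{cases}\tag{3.1}$$
*Then $\{x_n\}$ converges in norm to the unique point $q$ with $q=P_\Omega f(q)$.*

This contains [5, Theorem 3.1]. There $\alpha_n\to0$ and $\limsup\beta_n<1$, so $\liminf\gamma_n>0$ and (a) holds. The further assumptions $\liminf\beta_n>0$, $|r_{n+1}-r_n|\to0$ and $|s_{n+1}-s_n|\to0$ of [5] are not needed.

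*Proof* By Lemma 2.1, $P_\Omega f$ is a well-defined contraction of $C$, so it has a unique fixed point $q$. Put
$$h=f(q)-q,\qquad c=\frac{1-\kappa}2,\qquad a_n=\|x_n-q\|,\qquad b_n=a_n+\|e_n\|.$$
By the definition of $z_n$, there is $v_n\in Bz_n$ such that
$$x_n-r_nAx_n+e_n=z_n+r_nv_n.\tag{3.2}$$

We begin with the standard estimate for one splitting step. The vector $u_n=x_n-q-r_n(Ax_n-Aq)$ satisfies
$$\|u_n\|^2\le a_n^2-r_n(2\alpha-r_n)\|Ax_n-Aq\|^2\le a_n^2,$$
because $A$ is inverse-strongly monotone. We also have $\langle z_n-y_n,y_n-q\rangle\ge-s_nF(y_n,q)\ge0$ by (3.1) and (2.3), and $\langle v_n+Aq,z_n-q\rangle\ge0$ by the monotonicity of $B$. Therefore
$$\begin{aligned}\|y_n-q\|^2+\|z_n-y_n\|^2+r_n^2\|v_n+Aq\|^2&\le\|z_n-q\|^2+r_n^2\|v_n+Aq\|^2\\&\le\|z_n-q+r_n(v_n+Aq)\|^2\\&=\|u_n+e_n\|^2\\&\le b_n^2-r_n(2\alpha-r_n)\|Ax_n-Aq\|^2.\end{aligned}$$
Thus $d_n:=b_n-\|y_n-q\|\ge0$. Since $b_n^2-\|y_n-q\|^2\le2b_nd_n$, we obtain
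$$\|z_n-y_n\|^2+r_n^2\|v_n+Aq\|^2+r_n(2\alpha-r_n)\|Ax_n-Aq\|^2\le2b_nd_n.\tag{3.3}$$

Now consider the set of steps that fail to contract,
$$\Lambda=\{n\ge1:\ a_{n+1}>(1-c\alpha_n)b_n\}.\tag{3.4}$$
For $n\in\Lambda$, using $1-2c\alpha_n\le(1-c\alpha_n)^2$ in the last line, we have
$$\begin{aligned}\|x_{n+1}-q-\alpha_nh\|&\le\alpha_n\|f(x_n)-f(q)\|+\beta_na_n+\gamma_n(b_n-d_n)\\&\le(1-2c\alpha_n)b_n-\gamma_nd_n\\&\le(1-c\alpha_n)a_{n+1}-\gamma_nd_n.\end{aligned}$$
The inner product of $x_{n+1}-q-\alpha_nh$ with $x_{n+1}-q$ equals $a_{n+1}^2-\alpha_n\langle h,x_{n+1}-q\rangle$. Hence the Cauchy-Schwarz inequality gives
$$\Big(c\,a_{n+1}+\frac{\gamma_n}{\alpha_n}\,d_n\Big)a_{n+1}\le\langle h,x_{n+1}-q\rangle,\quad\forall n\in\Lambda.\tag{3.5}$$

We claim that, if $\Lambda$ is infinite, then $a_{n+1}\to0$ as $n\to\infty$ in $\Lambda$. For $n\in\Lambda$ we have $a_{n+1}>0$, so the expression in parentheses in (3.5) is at most $\|h\|$. As $c\alpha_n<\frac12$, it follows that
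$$b_n\le2a_{n+1}\le\frac{2\|h\|}{c}\qquad\text{and}\qquad d_n\le\frac{\alpha_n}{\gamma_n}\|h\|,\quad\forall n\in\Lambda.$$
So, along $\Lambda$, the points $x_n$ are bounded, and (3.3), (a) and (c) yield
$$z_n-y_n\to0,\qquad v_n\to-Aq,\qquad Ax_n\to Aq.\tag{3.6}$$
Since $e_n\to0$ and $\alpha_n\le\alpha_n/\gamma_n\to0$, we also have, along $\Lambda$,
$$x_n-z_n=r_n(v_n+Ax_n)-e_n\to0,\qquad x_{n+1}-x_n=\alpha_n\big(f(x_n)-x_n\big)+\gamma_n(y_n-x_n)\to0.$$
Choose a subsequence of $\Lambda$ along which $a_{n+1}$ tends to $\ell:=\limsup_{n\in\Lambda}a_{n+1}$ and $x_n$ converges weakly to some $w\in C$. Then $y_n$, $z_n$ and $x_{n+1}$ also converge weakly to $w$ along it. For $x,y\in C$ and $(z,v)\in G(B)$,
$$\begin{gathered}\langle Ax-Ax_n,x-x_n\rangle\ge\alpha\|Ax-Ax_n\|^2,\qquad\langle v-v_n,z-z_n\rangle\ge0,\\ F(y,y_n)\le-F(y_n,y)\le\frac1{s_n}\langle y-y_n,y_n-z_n\rangle.\end{gathered}$$
Pass to the limit, using (3.6), (d) and the weak lower semicontinuity of $F(y,\cdot)$, which follows from (A4). The result is (2.1)-(2.3) with $p=q$, so $w\in\Omega$. Since $q=P_\Omega f(q)$, inequality (3.5) now gives $c\ell^2\le\langle h,w-q\rangle\le0$. The claim follows.

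Finally, let $\varepsilon>0$. Whether $\Lambda$ is finite or infinite, there is $m$ such that $\sum_{i\ge m}\|e_i\|\le\varepsilon$ and $a_{n+1}\le\varepsilon$ for all $n\in\Lambda$ with $n\ge m$. For $n\notin\Lambda$ we have $a_{n+1}\le(1-c\alpha_n)a_n+\|e_n\|$ by (3.4). By induction,
$$a_n\le\varepsilon+a_m\prod_{i=m}^{n-1}(1-c\alpha_i)+\sum_{i=m}^{n-1}\|e_i\|,\quad\forall n\ge m.$$
The product tends to zero because $\sum\alpha_i=\infty$. Hence $\limsup a_n\le2\varepsilon$, and so $x_n\to q$. $\square$

**Remark 3.2** We know of no other published proof of [5, Theorem 3.1] itself, so we compare with the proofs that the closest known methods provide. An estimate like (3.3) and the identification of weak limits are common to all of them and to ours. The difference lies in what has to be added.

(i) The argument of [11, Lemmas 3.3 and 4.7] bounds the orbit by induction and then analyzes the residuals twice. The first pass uses Maingé's lemma to show that the distance converges, and the second uses Xu's lemma to show that its limit is zero. The contraction $f$ is handled by comparison with an auxiliary orbit, and the errors would need a similar comparison.

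(ii) With the lemmas of [14, 15], one pass suffices. One bounds the orbit, derives a recursion of the form $a_{n+1}^2\le(1-\lambda_n)a_n^2+\lambda_nt_n$ with additional error terms, and checks a condition on subsequences. The case analysis is moved into the proof of the lemma. A known variant puts the residuals, divided by $\alpha_n$, into $t_n$ and applies Xu's lemma directly. It still needs the bound on the orbit and the recursion, and it must also show that $\limsup t_n$ is finite or treat the contrary case.

In the proof above, the three-line derivation of (3.5) and the closing induction replace all of this. The whole orbit is never bounded in advance, no auxiliary orbit is introduced, and nothing is proved about the residuals outside $\Lambda$. The weight $1/\alpha_n$ in (3.5) is shared with the variant in (ii). The closing induction is the familiar product estimate that also underlies [7, 8], and the alternative 'small or decreasing' is classical in stochastic approximation [19].

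Taking $A=0$, $B=0$ and $\alpha=r_n=1$ in Theorem 3.1 leaves only the equilibrium problem.

**Corollary 3.3** *Let $F$ satisfy* (A1)-(A4) *with $EP(F)\ne\emptyset$, let $f:C\to C$ be a contraction, and assume* (a), (b) *and* (d). *Let $x_1\in C$ and $x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n$, where $y_n\in C$ satisfies*
$$F(y_n,y)+\frac1{s_n}\langle y-y_n,y_n-x_n-e_n\rangle\ge0,\quad\forall y\in C.$$
*Then $\{x_n\}$ converges in norm to the fixed point of $P_{EP(F)}f$.*

If instead $F=0$, $s_n=1$ and the domain of $B$ lies in $C$, then (3.1) holds with $y_n=z_n$.

**Corollary 3.4** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone, let $B$ be maximal monotone with domain in $C$, and suppose that $(A+B)^{-1}(0)\neq\emptyset$. Let $f:C\to C$ be a contraction and assume* (a)-(c). *If $x_1\in C$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nJ_{r_n}(x_n-r_nAx_n+e_n),$$
*then $\{x_n\}$ converges in norm to the fixed point of $P_{(A+B)^{-1}(0)}f$.*

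## 4 Applications

We record two of the applications in [5] under the present control conditions. Both use the fact that the subdifferential $\partial g$ of a proper lower semicontinuous convex function $g:H\to(-\infty,\infty]$ is maximal monotone [20]. Its zeros are the minimizers of $g$, and its resolvent $J_r$ sends $x$ to the minimizer of $g+\frac1{2r}\|\cdot-x\|^2$.

Write $VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}$.

**Theorem 4.1** *Let $A:C\to H$ be $\alpha$-inverse-strongly monotone with $VI(C,A)\ne\emptyset$, let $f:C\to C$ be a contraction, and assume* (a)-(c). *If $x_1\in C$ and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nP_C(x_n-r_nAx_n+e_n),$$
*then $\{x_n\}$ converges in norm to the fixed point of $P_{VI(C,A)}f$.*

*Proof* Let $B$ be the subdifferential of the indicator function of $C$. Its domain is $C$, its resolvents equal $P_C$, and $(A+B)^{-1}(0)=VI(C,A)$. So Corollary 3.4 applies. $\square$

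**Theorem 4.2** *Let $g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with a nonempty set $M$ of minimizers. Let $f:H\to H$ be a contraction, and assume* (a), (b) *and $\inf_nr_n>0$. If $x_1\in H$ and*
$$y_n=\arg\min_{z\in H}\Big\{g(z)+\frac{\|z-x_n-e_n\|^2}{2r_n}\Big\},\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_ny_n,$$
*then $\{x_n\}$ converges in norm to the fixed point of $P_Mf$.*

*Proof* This is (3.1) with $C=H$, $A=0$, $B=\partial g$, $F=0$ and $s_n=1$. In this case the proof of Theorem 3.1 needs no upper bound on $r_n$. Indeed, every term containing $A$ vanishes, so (3.3) remains valid and gives $r_nv_n\to0$ along $\Lambda$. Hence $v_n\to0$ and $x_n-z_n=r_nv_n-e_n\to0$ along $\Lambda$. The rest of the proof does not involve $r_n$. $\square$
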